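\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\tp}{^{\top}}
\newcommand{\ipq}{\mathbf{I}_{p,q}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{On the Extent of Model-Based Nonidentifiability in Latent Position Random Graphs with Analytic Kernels}
\author{Claude}
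\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The latent positions of a random graph can at best be recovered up to the symmetries of its kernel. For generalized random dot product graphs these symmetries form the indefinite orthogonal group. We study this model-based nonidentifiability for an arbitrary nondegenerate real-analytic kernel on a connected $d$-dimensional latent space. First, under a completeness condition, the edge probabilities among $\binom{d+2}{2}+1$ vertices determine almost every configuration of positions up to a symmetry, and this number is optimal for every $d$. Second, the symmetries have dimension at most $d(d+1)/2$, and for every $d\ge4$ we classify the kernels that attain this bound. Locally, they are the functions of a possibly indefinite inner product on a quadric, of a possibly indefinite squared distance, of a symplectic form, or of its odd-dimensional analogue. This solves the analytic case of a classification problem of Helmholtz and Lie which, to our knowledge, had been solved only in low dimensions. Finally, for a known complete kernel and a compactly supported latent density, least squares recovers the positions up to a symmetry with mean squared error of order at most the reciprocal of the average degree, whenever that degree diverges.
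\end{abstract}

\section{Introduction}

Latent position models explain the edges of a network through unobserved features of its vertices \citep{hoff}. Vertex $i$ receives a position $X_i$, and vertices $i$ and $j$ are joined with probability $\kappa(X_i,X_j)$. In applications the kernel $\kappa$ may be a function of Euclidean distance, a function of hyperbolic distance \citep{krioukov}, an inner product with vertex effects \citep{ma}, or the indefinite inner product of the generalized random dot product graph, or GRDPG \citep{rubin}.

\citet{atp} separated two reasons why the positions cannot be read off from the graph. \emph{Subspace nonidentifiability} is the freedom to choose an eigenbasis when eigenvalues repeat. \emph{Model-based nonidentifiability} is the freedom to apply a map that preserves $\kappa$. They observed that the second kind can take unusual forms, and then specialized to the GRDPG, where it is the group $O(p,q)$ and can be analyzed by linear algebra. For a general kernel this leaves three questions:
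\begin{enumerate}
\item Are the symmetries of $\kappa$ the only ambiguity left by the edge probabilities?
\item How large can the family of symmetries be, and for which kernels is it largest?
\item Can the positions be estimated from one graph, up to a symmetry?
\end{enumerate}
We answer them for real-analytic kernels on a connected $d$-dimensional latent space. We assume throughout that the kernel is \emph{nondegenerate}, meaning that moving a vertex in any direction changes its connection probabilities to first order. For the first and third questions we also assume that it is \emph{complete}, which rules out duplicated and missing points. Precise definitions are in Section \ref{sec:setting}. We do not assume finite rank, positive definiteness, or any relation to a metric.

The \emph{first question} is one of generic rigidity. This subject is well developed for distances \citep{asimow,connelly}, inner products \citep{singer} and polynomial measurements \citep{cruickshank}, and \citet{papamichalis} study it for network models on particular three-dimensional geometries. Theorem \ref{thm:gram} shows that, for every kernel in our class, $\binom{d+2}{2}+1$ vertices suffice to determine almost every configuration up to a symmetry. In every dimension there is a kernel for which no smaller number suffices.

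The \emph{second question} leads to our main result. The symmetries have dimension at most $d(d+1)/2$. For $d\ge4$, Theorem \ref{thm:main} shows that a kernel attaining this bound is locally a function of one of four expressions. Two are built from the matrix $\ipq$ of the GRDPG, and two from a symplectic form. Under a further nondegeneracy condition, the theorem also treats kernels whose symmetries move only $k\ge4$ of the $d$ coordinates. This case includes the GRDPG itself and degree-corrected models. The problem of finding all two-point functions with $d(d+1)/2$ degrees of freedom of motion goes back to \citet{helmholtz} and \citet{lie}. Complete lists are known in low dimensions, where there are further solutions, but we know of no earlier classification in general dimension; see Section \ref{sec:relation}. The proof reduces the problem to a theorem of \citet{morin} on families of planes that meet pairwise.

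For the \emph{third question}, \citet{shalizi} prove consistency of maximum likelihood for a class of distance models, and rates are known for inner product models \citep{ma,rubin}. Theorem \ref{thm:est} gives mean squared error $O(1/(n\rho_n))$ for every known complete kernel and every compactly supported latent density. Here $n\rho_n$ is the order of the average degree, and it may diverge arbitrarily slowly. We make no claim of computational efficiency.

\subsection{Notation}

We write $\ipq=\operatorname{diag}(\mathbf I_p,-\mathbf I_q)$, and $\mathbf J$ denotes the standard invertible skew-symmetric matrix of even order. Analytic means real-analytic. A property holds for \emph{generic} points of a connected analytic manifold if it holds outside a proper closed analytic subset; such a subset is null and nowhere dense. For $\bx=(x_1,\dots,x_n)$, the tuple $\bx_{-j}$ omits $x_j$. The projective space of a vector space $W$ is $\PP(W)$, and $[u]$ is the point represented by $u\ne0$. The constants $c,C>0$ do not depend on $n$ and may change from line to line.

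\section{Setting}\label{sec:setting}

Let $M$ be a connected analytic manifold of dimension $d\ge1$, and let $\kappa:M\times M\to\R$ be symmetric and analytic. We write $D\kappa(x,y)\in T_x^*M$ for the differential of $\kappa$ in its first argument.

\begin{definition}
Let $F$ be a distribution on a set $\Omega\subset M$ such that $0\le\kappa\le1$ on $\Omega\times\Omega$, and let $\rho_n\in(0,1]$. The \emph{latent position random graph} has positions $X_1,\dots,X_n$ drawn independently from $F$. Given the positions, its edges $\mathbf A_{ij}$, $i<j$, are independent Bernoulli variables with means $\rho_n\kappa(X_i,X_j)$.
\end{definition}

The conditional law of the graph is encoded by the off-diagonal \emph{Gram matrix}
\[
\bP_n(\bx)=\big(\kappa(x_i,x_j)\big)_{i<j},\qquad \bx\in M^n .
\]

\begin{definition}
The kernel is \emph{nondegenerate} if, for every $x\in M$, the covectors $D\kappa(x,y)$, $y\in M$, span $T^*_xM$. It is \emph{complete} if the following two conditions hold.
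\begin{enumerate}
\item[(i)] Distinct points $x$ have distinct functions $\kappa(x,\cdot)$.
\item[(ii)] A sequence $(x_m)$ has a convergent subsequence whenever, for every $y$ in some nonempty open set, $\kappa(x_m,y)$ converges to a number in $\kappa(M\times M)$.
\end{enumerate}
\end{definition}

From now on $\kappa$ is nondegenerate, and completeness is assumed only where stated. By analyticity, for every $x$ and generic $y_1,\dots,y_d$, the functions $\kappa(\cdot,y_i)$ are coordinates near $x$.

Condition (ii) is automatic when $M$ is compact. The kernels $x\tp\ipq y$ and $\|x-y\|^2$ on $\R^d$, the inner product on the sphere, and the hyperbolic cosine of hyperbolic distance are nondegenerate and complete. So are their strictly monotone analytic transforms, such as the Gaussian kernel. An injective transform of $\kappa$ changes neither its symmetries nor the level sets of $\bP_n$. The identifiability results therefore also cover the distance model of \citet{hoff}, although its kernel is not smooth on the diagonal.

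\subsection{Symmetries of a Kernel}

\begin{definition}
A \emph{symmetry} is an analytic diffeomorphism $\bQ$ of $M$ with $\kappa(\bQ x,\bQ y)=\kappa(x,y)$ for all $x,y$. An \emph{infinitesimal symmetry} is an analytic vector field $\xi$ with
\begin{equation}\label{eq:killing}
D\kappa(x,y)\,\xi(x)+D\kappa(y,x)\,\xi(y)=0\qquad\text{for all }x,y .
\end{equation}
The symmetries form a group $G$, and the infinitesimal symmetries form a Lie algebra $\g$.
\end{definition}

We write $\exp(\xi)$ for the time-one flow of $\xi\in\g$. It is defined on any given compact set when $\xi$ is small. The \emph{orbit} of $x$ is the immersed submanifold reached from $x$ by such flows, and $\g_x=\{\xi\in\g:\xi(x)=0\}$ is the isotropy algebra. The next lemma passes from local to global symmetries by analytic continuation, in the spirit of \citet{calabi}.

\begin{lemma}\label{lem:extend}
\begin{enumerate}
\item[(a)] For generic $y_1,\dots,y_d$, an element of $\g$ that vanishes at every $y_i$ is zero. In particular, $\dim\g<\infty$.
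\item[(b)] An analytic vector field on a nonempty open set $U$ that satisfies \eqref{eq:killing} on $U\times U$ extends to an element of $\g$.
\item[(c)] Suppose $\kappa$ is complete. Let $\phi_1,\dots,\phi_n$, $n\ge3$, be analytic diffeomorphisms from nonempty open sets $U_i\subset M$ onto open subsets of $M$. If $\kappa(\phi_iy,\phi_jz)=\kappa(y,z)$ on $U_i\times U_j$ whenever $i\ne j$, then all the $\phi_i$ are restrictions of one symmetry.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:killing}, such a field annihilates the functions $\kappa(\cdot,y_i)$. These are coordinates on some open set, so the field vanishes there, and hence everywhere.

(b) For $x\in M$, consider the linear equations $D\kappa(x,y)v=-D\kappa(y,x)\xi(y)$, $y\in U$, in the unknown $v\in T_xM$. Their coefficients have rank $d$ at every $x$. The minors of order $d+1$ of the augmented system are analytic in $x$ and vanish on $U$, so they vanish on $M$. Thus there is a unique solution $\xi(x)$, which is analytic by Cramer's rule. Equation \eqref{eq:killing} holds on $M\times U$, and hence on $M\times M$.

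(c) Fix $l$. Let $M_l$ be the open set of points near which there is an analytic local diffeomorphism $\sigma$ with
\begin{equation}\label{eq:sigma}
\kappa(\sigma y,\phi_lz)=\kappa(y,z)\qquad\text{for all }z\in U_l .
\end{equation}
By condition (i) and analyticity, \eqref{eq:sigma} determines $\sigma y$. The maps $\sigma$ therefore patch to a map $\bQ_l$ on $M_l$, which extends every $\phi_i$ with $i\ne l$.

Suppose $y_m\in M_l$ and $y_m\to y$. By \eqref{eq:sigma} and condition (ii), we may assume that $\bQ_ly_m\to y'$. Choose $z_1,\dots,z_d\in U_l$ such that the $\kappa(\cdot,z_i)$ are coordinates near $y$ and the $\kappa(\cdot,\phi_lz_i)$ are coordinates near $y'$. The local diffeomorphism matching these coordinates agrees with $\bQ_l$ near $y_m$ for large $m$, so it satisfies \eqref{eq:sigma}. Hence $M_l$ is closed, and $M_l=M$.

Any two of the maps $\bQ_l$ agree on a third set $U_i$, so they are all the same map $\bQ$. It preserves $\kappa$ on $U_1\times U_2$, and hence everywhere. The same construction applied to the $\phi_i^{-1}$ gives its inverse.
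\end{proof}

Taking all the $\phi_i$ equal shows that, for a complete kernel, the local flows of $\g$ extend to elements of $G$.

\section{What the Gram Matrix Determines}\label{sec:gram}

Configurations related by a symmetry have the same Gram matrix. The converse can fail, because a finite configuration may flex in a way that extends to no transformation of $M$. The following theorem says when this stops happening.

\begin{theorem}\label{thm:gram}
Let $\kappa$ be analytic and nondegenerate, and put $n_0=\binom{d+2}{2}-\dim\g$.
\begin{enumerate}
\item[(a)] If $n\ge n_0$ and $\bx\in M^n$ is generic, then the configurations near $\bx$ with the same Gram matrix are exactly the $\exp(\xi)\bx$ with $\xi\in\g$ small.
\item[(b)] If $\kappa$ is complete and $n\ge n_0+1$, then for almost every $\bx\in M^n$,
\[
\{\bx'\in M^n:\bP_n(\bx')=\bP_n(\bx)\}=\{(\bQ x_1,\dots,\bQ x_n):\bQ\in G\}.
\]
\end{enumerate}
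\end{theorem}

The competitor $\bx'$ in (b) is not assumed to be generic. The proof of (a) is a stabilization argument of the kind used for joint invariants \citep{olver}. In (b), the use of critical values follows \citet{connelly}, and the use of one spare vertex resembles \citet{tanigawa}.

\begin{proof}
(a) The kernel $N_n(\bx)$ of the differential of $\bP_n$ consists of the tuples $(v_1,\dots,v_n)$ with
\[
D\kappa(x_i,x_j)v_i+D\kappa(x_j,x_i)v_j=0\qquad(i<j).
\]
Let $\nu_n$ be its generic, and therefore minimal, dimension. Add the vertices one at a time. Each of the first $d+1$ brings at most $d$ new equations, and these are generically independent in the new unknown. Hence $\nu_{d+1}=\binom{d+1}{2}$.

For $n\ge d+1$ and generic points, the restriction map $N_{n+1}\to N_n$ is injective. By Lemma \ref{lem:extend}(a), so is the evaluation map $\g\to N_n$. Thus $\nu_n\ge\nu_{n+1}\ge\dim\g$, and $n_0\ge d+1$. We claim that
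\begin{equation}\label{eq:stab}
n\ge d+1\ \text{ and }\ \nu_{n+1}=\nu_n\qquad\Longrightarrow\qquad\nu_n=\dim\g .
\end{equation}
Indeed, restriction is then generically bijective. Fix a generic $\bx$ and let $v\in N_n(\bx)$. For generic $y$ there is a unique $\xi(y)$ with $(v,\xi(y))\in N_{n+1}(\bx,y)$. On a small open set $U$, this defines an analytic vector field that depends linearly on $v$.

For generic $(y,y')\in U\times U$, the element $(v_2,\dots,v_n,\xi(y))$ of $N_n(x_2,\dots,x_n,y)$ extends to $y'$. The extension is determined by the equations linking $y'$ to $x_2,\dots,x_{d+1}$, so it equals $\xi(y')$. Hence $\xi$ satisfies \eqref{eq:killing} on $U\times U$, and it extends to an element of $\g$. If $\xi=0$, then $D\kappa(x_i,y)v_i=0$ for all $y\in U$, and so $v=0$. This proves \eqref{eq:stab}.

The sequence $\nu_n$ therefore decreases strictly until it reaches $\dim\g$, which it does by $n=n_0$. The constant rank theorem gives (a).

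\medskip
(b) For a set $\mathcal E$ of pairs, let $\bP_{\mathcal E}$ record the corresponding entries of $\bP_n$. Call two configurations with the same Gram matrix a \emph{regular pair} if every $\bP_{\mathcal E}$ has its maximal rank at both, and if $\bP_n$ maps neighborhoods of the two onto the same germ of submanifold. Nearby pairs with equal Gram matrices are then also regular.

We first show that, for almost every $\bx$, every $\bx'$ with the same Gram matrix forms a regular pair with $\bx$. Let $r$ be the maximal rank of $\bP_{\mathcal E}$. By Sard's theorem, the points of smaller rank have an image of zero $r$-dimensional Hausdorff measure, and the preimage of such a set is null. Next, cover the points where $\bP_n$ has maximal rank by countably many open sets whose images are analytic submanifolds. The points where two of these images meet with different germs form, locally, a proper analytic subset of each. Their preimage is again null. Discard all these null sets, and fix a regular pair $(\bx,\bx')$.

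\emph{Claim 1. If $m\ge n_0$ and $\bP_m$ has maximal rank at $\mathbf y$, then evaluation $\g\to N_m(\mathbf y)$ is bijective.}

On a complex neighborhood of $\mathbf y$, the spaces $N_m$ form a holomorphic bundle of rank $\dim\g$. The evaluation map thus has a holomorphic determinant $\Delta\not\equiv0$. For each $i$, Lemma \ref{lem:extend}(a) provides a minor $\Delta_i\not\equiv0$, of order $\dim\g$, of evaluation at the points other than the $i$th. It does not depend on the $i$th point, and it vanishes wherever $\Delta$ does.

If $\Delta(\mathbf y)=0$, then the zero set of $\Delta$ is a complex hypersurface. Near a smooth point, it expresses one coordinate of some point, say the $i$th, as a function of all the other coordinates. Its projection forgetting the $i$th point then contains an open set. This forces $\Delta_i\equiv0$, a contradiction.

\emph{Claim 2. For each $j$, any $d$ of the functions $\kappa(\cdot,x'_l)$, $l\ne j$, are coordinates near $x'_j$. The same holds for $\bx$.}

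Let $\mathcal E$ consist of all pairs avoiding $j$, together with the $d$ chosen pairs $\{j,l\}$. The differential of $\bP_{\mathcal E}$ has a kernel of dimension $\nu_{n-1}=\dim\g$ at generic points, and therefore at $\bx'$. By Claim 1 applied to $\bx'_{-j}$, this kernel consists of the evaluations of $\g$, and no nonzero element of it is supported on $j$ alone. This proves the claim.

Now move $x_j$ to a nearby point $z$. By regularity, some configuration near $\bx'$ has the new Gram matrix. Its points other than the $j$th have the same Gram matrix as $\bx'_{-j}$. By Claim 1 and the constant rank theorem, a small flow returns them to $\bx'_{-j}$. Hence there is a point $\phi_jz$ near $x'_j$ with
\[
\kappa(\phi_jz,x'_l)=\kappa(z,x_l)\qquad(l\ne j).
\]
By Claim 2, $\phi_j$ is an analytic local diffeomorphism with $\phi_jx_j=x_j'$.

Let $i\ne j$, and replace $x_i$ and $x'_i$ by nearby points $y$ and $\phi_iy$. The new pair is regular. So for $z$ near $x_j$ there is a point $z'$ near $x'_j$ with
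\[
\kappa(z',\phi_iy)=\kappa(z,y),\qquad \kappa(z',x'_l)=\kappa(z,x_l)\quad(l\ne i,j).
\]
Since $n-2\ge d$, Claim 2 gives $z'=\phi_jz$. Thus $\kappa(\phi_iy,\phi_jz)=\kappa(y,z)$ near $(x_i,x_j)$, and Lemma \ref{lem:extend}(c) completes the proof.
\end{proof}

\subsection{An Example}

Both thresholds are attained in every dimension. Let $M=\{h=0\}\subset\R^{d+1}$ be a compact connected hypersurface, where $h$ is analytic, tends to $+\infty$ at infinity, and has no critical point on $M$. Suppose that no nontrivial isometry preserves $M$, as is the case for a generic small perturbation of a sphere. The kernel $\exp(-\|x-y\|^2)$ is nondegenerate and complete on $M$. Its symmetries extend to isometries of $\R^{d+1}$, so $G$ is trivial and $\g=0$. Hence $n_0=\binom{d+2}{2}$, which is the dimension of the group $SE(d+1)$ of rigid motions.

If $d+1\le n<n_0$, then some nonzero infinitesimal rigid motion is tangent to $M$ at $n$ given generic points. It does not vanish at all of them, so $\nu_n>0$ and the conclusion of (a) fails.

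If $n=n_0$, consider the map $\mathbf R\mapsto(h(\mathbf Rx_i))_{i\le n}$ from $SE(d+1)$ to $\R^n$. It is proper and not surjective, so its degree modulo two is zero. For almost every $\bx\in M^n$, the Sard argument above gives $N_n(\bx')=0$ at every $\bx'$ with the same Gram matrix. Zero is then a regular value of the map, so the identity is not its only preimage. Thus almost every configuration shares its Gram matrix with a different one, and the conclusion of (b) fails.

\section{Kernels with Maximal Nonidentifiability}\label{sec:main}

By Theorem \ref{thm:gram}, $\dim\g$ is the number of continuous parameters that a large generic Gram matrix leaves undetermined. We now determine when it is as large as possible. Consider the following $k$-dimensional spaces $Z$, each with a two-point function $\psi$ and a group of dimension $\binom{k+1}{2}$ that preserves it.

\begin{center}
\begin{tabular}{clll}
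\hline
Type & Space $Z$ & $\psi(z,z')$ & Group\\
\hline
1 & $\{z\in\R^{k+1}\setminus\{0\}: z\tp\ipq z=c\}$, $c\in\{0,1\}$ & $z\tp\ipq z'$ & $O(p,q)$\\
2 & $\R^k$ & $(z-z')\tp\ipq(z-z')$ & $O(p,q)\ltimes\R^k$\\
3 & $\R^k\setminus\{0\}$, $k$ even & $z\tp\mathbf Jz'$ & $Sp(k,\R)$\\
4 & $\{(v,t)\in\R^{k-1}\times\R\}$, $k$ odd & $v\tp\mathbf Jv'+t-t'$ & $Sp(k-1,\R)\ltimes$ Heisenberg\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:main}
Let $\kappa$ be analytic and nondegenerate, and let $k\le d$ be the largest dimension of an orbit.
\begin{enumerate}
\item[(a)] We have $\dim\g\le\binom{k+1}{2}$.
\item[(b)] Suppose that equality holds and that $k\ge4$. If $k<d$, suppose also that the restriction of $\kappa$ to the orbit of a generic point is nondegenerate. Then every nonempty open subset of $M$ contains a chart, with coordinates $x=(z,\theta)\in Z\times\R^{d-k}$, in which
\[
\kappa(x,x')=\chi\big(\psi(z,z'),\theta,\theta'\big).
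\]
Here $(Z,\psi)$ is of one of the four types and $\chi$ is analytic. In this chart, $\g$ is the Lie algebra of the corresponding group, acting on $z$.
\end{enumerate}
\end{theorem}

The proof uses two facts that do not involve kernels. The first is classical; see also \citet{ogrady}.

\begin{theorem}[\citealp{morin}]\label{thm:morin}
An irreducible algebraic family of planes in $\PP(\CC^6)$, any two of which meet, is contained in one of the following families:
\begin{enumerate}
\item[(1)] the planes through a fixed point;
\item[(2)] the planes in a fixed hyperplane;
\item[(3)] the planes meeting a fixed plane in at least a line;
\item[(4)] one of the two families of planes on a smooth quadric;
\item[(5)] the tangent planes of a Veronese surface;
\item[(6)] the planes spanned by the conics on a Veronese surface.
\end{enumerate}
\end{theorem}

As three-dimensional vector spaces, the members of (4) are the spaces $w\wedge\CC^4\subset\Lambda^2\CC^4$. The members of (5) are the spaces $w\cdot\CC^3\subset S^2\CC^3$. The members of (6) are the spaces $S^2\ell$, where $\ell\subset\CC^3$ has dimension two.

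\begin{lemma}\label{lem:linear}
Let $\epsilon=1$ and $m\ge4$, or let $\epsilon=-1$ and $m\ge5$. Let $\pi$ be a linear map from the real $m\times m$ matrices with $\bS\tp=\epsilon\bS$ to the real $m\times m$ matrices. If
\begin{equation}\label{eq:pi}
\pi(\bS)\tp\bS+\bS\pi(\bS)=0\qquad\text{for all }\bS,
\end{equation}
then $\pi(\bS)=\bB\bS$ for a real matrix $\bB$ with $\bB\tp=-\epsilon\bB$.
\end{lemma}

\begin{proof}
Complexify, put $W=\CC^m$, and regard $\bS$ as a map $W\to W^*$. Fix $w\ne0$. The matrices with $\bS w=0$ are the forms on $W/\CC w$. For these, \eqref{eq:pi} says that the class $\beta(\bS)$ of $\pi(\bS)w$ lies in the kernel of $\bS$.

We claim that the linear map $\beta$ is zero. This is clear if a generic form on $W/\CC w$ is invertible. Otherwise $\epsilon=-1$ and $m-1=2j+1$ with $j\ge2$. The generic kernel is then spanned by the vector of signed principal Pfaffians of order $2j$. These are pairwise nonproportional irreducible polynomials of degree $j$. A vector of linear forms that is everywhere proportional to them must vanish.

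Let $\mathcal Q=W/\mathcal O(-1)$ be the quotient bundle on $\PP(W)$. By the claim, the class of $\pi(\bS)w$ modulo $w$ is a linear function of $\bS w$. As $\bS$ varies, $\bS w$ fills $W^*$ if $\epsilon=1$, and fills the annihilator of $w$ if $\epsilon=-1$. We obtain a holomorphic section of $W\otimes\mathcal Q$ or of $\mathcal Q\otimes\mathcal Q$, respectively.

The bundles $\mathcal O(-1)$ and $\mathcal O(-2)$ have no cohomology on $\PP(W)$. The Euler sequence therefore gives $H^0(\mathcal Q)=W$ and shows that $\mathcal Q(-1)$ has no cohomology. The sequence $0\to\mathcal Q(-1)\to W\otimes\mathcal Q\to\mathcal Q\otimes\mathcal Q\to0$ now shows that, in both cases, the section comes from a constant $\bB\in W\otimes W$.

Every vector is thus an eigenvector of $\pi(\bS)-\bB\bS$, and so $\pi(\bS)=\bB\bS+\lambda(\bS)\mathbf I$. With $\mathbf C=\bB+\epsilon\bB\tp$, equation \eqref{eq:pi} becomes $\bS\mathbf C\bS=-2\lambda(\bS)\bS$. Take $\bS$ supported on a principal $4\times4$ block and invertible there. The corresponding block of $\mathbf C$ is a multiple of the inverse of every such block, so it is zero. Hence $\mathbf C=0$ and $\lambda=0$. Finally, $\bB$ is real because $\bB\bS$ is real for every real $\bS$.
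\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: a family of subspaces that meet pairwise.}
Let $E_x\subset\g^*$ be the annihilator of $\g_x$. It has dimension $k$ for generic $x$. Define $e(x,y)\in\g^*$ by
\[
e(x,y)(\xi)=D\kappa(x,y)\,\xi(x).
\]
By nondegeneracy, the vectors $e(x,y)$, $y\in M$, span $E_x$. Equation \eqref{eq:killing} says that $e(x,y)=-e(y,x)$, so $e(x,y)\in E_x\cap E_y$. For generic $(x,y_1,\dots,y_k)$, the vectors $e(x,y_i)$ form a basis of $E_x$.

Fix a generic tuple $\bx=(x_0,\dots,x_k)$ and put $e_{ij}=e(x_i,x_j)$. Then $(e_{ij})_{j\ne i}$ is a basis of $E_{x_i}$, and $E_x\subset\sum_iE_{x_i}$ for generic $x$. The generic spaces $E_x$ span $\g^*$, because a vector field that vanishes on a dense set is zero. So the $\binom{k+1}{2}$ vectors $e_{ij}$, $i<j$, span $\g^*$. This proves (a).

Assume from now on the hypotheses of (b). The $e_{ij}$, $i<j$, are then a basis. In other words,
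\begin{equation}\label{eq:lines}
\text{for generic }\bx,\text{ the spaces }E_{x_i}\cap E_{x_j}\ (i<j)\text{ are lines with direct sum }\g^*.
\end{equation}
When $k=d$, generic orbits are open. So in all cases $\kappa$ is nondegenerate on generic orbits.

\medskip
\emph{Step 2: along the orbits, the map $y\mapsto E_y$ has generic rank at least $k-1$.}
Work in a small open set $U$ around a generic point. There the local orbits are the connected level sets $O_\theta$ of a submersion $\theta:U\to\R^{d-k}$. The derivative of $y\mapsto\g_y$ in the direction $\xi(y)$ vanishes exactly when $[\xi,\g_y]\subset\g_y$. Equivalently, $\xi(y)$ is fixed by the flows of $\g_y$.

Suppose that the rank is at most $k-2$. After shrinking $U$, choose two independent fixed vectors analytically along a transversal to the orbits, and transport them by the flows of $\g$. This gives pointwise independent vector fields $\zeta$ and $\eta$ on $U$ that are tangent to the orbits and commute with $\g$.

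Use a subscript to indicate the argument of $\kappa$ on which a field acts. The functions $\zeta_1\kappa$, $\eta_1\kappa$ and $\eta_2\kappa$ are $\g$-invariant on $U\times U$, and none of them vanishes identically. By \eqref{eq:lines}, the orbit of a generic pair $(y,y')$ has dimension $\dim(E_y+E_{y'})=2k-1$. Near such a pair, every invariant is therefore a function of $t=\kappa(y,y')$, $\theta(y)$ and $\theta(y')$.

Write $\zeta_1\kappa=\alpha(t,\theta,\theta')$ and $\eta_2\kappa=\beta(t,\theta,\theta')$. Since $\zeta_1$ and $\eta_2$ commute, we have $\alpha\,\partial_t\beta=\beta\,\partial_t\alpha$. So $\alpha/\beta$ depends only on $(\theta,\theta')$. The same holds with $\eta_1\kappa$ in place of $\zeta_1\kappa$. Hence $\zeta_1\kappa$ and $\eta_1\kappa$ are linearly dependent on $O_\theta\times O_{\theta'}$ for an open set of pairs $(\theta,\theta')$, and by analyticity for all pairs. Taking $\theta'=\theta$ contradicts nondegeneracy on $O_\theta$.

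\medskip
\emph{Step 3: reduction to planes.}
For generic $y$, any $k$ of the $k+1$ vectors $e(x_i,y)$ form a basis of $E_y$. So there is a relation $\sum_i\lambda_i(y)e(x_i,y)=0$ with all $\lambda_i(y)\ne0$. Write
\[
\lambda_i(y)\,e(x_i,y)=\sum_{j\ne i}a_{ij}(y)\,e_{ij}.
\]
Since $e_{ji}=-e_{ij}$, the relation says that $a_{ij}=a_{ji}$. Consequently
\begin{equation}\label{eq:cut}
E_y=\Big\{\sum_{i<j}(t_i-t_j)\,a_{ij}(y)\,e_{ij}\ :\ t\in\R^{k+1}\Big\}.
\end{equation}
For each $i$, the functions $a_{ij}$, $j\ne i$, are linearly independent, because $e(x_i,\cdot)$ spans $E_{x_i}$. By Cramer's rule, we may take them to be quotients of analytic functions of $(\bx,y)$. We claim that one of the following holds.
\begin{enumerate}
\item[(A)] For all distinct $i,j,l,m$, the ratio $a_{ij}a_{lm}/(a_{il}a_{jm})$ does not depend on $y$.
\item[(B)] For all distinct $i,j,l$, the functions $a_{ij},a_{jl},a_{il}$ are linearly dependent.
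\end{enumerate}

Let $I$ be a set of four indices, say $I=\{0,1,2,3\}$. Use a bar for the quotient of $\g^*$ by $\sum_{l\notin I}E_{x_l}$. The quotient has the basis $e_{ij}$ with $i<j$ in $I$. By \eqref{eq:cut}, $\bar E_y$ has dimension three for generic $y$. For $i\in I$, it meets $\bar E_{x_i}$ exactly in the line spanned by $\sum_{j\in I\setminus\{i\}}a_{ij}(y)e_{ij}$.

Let $\Theta$ be the Zariski closure of the three-dimensional spaces $\bar E_y$ in the complex Grassmannian. It is irreducible, because its Pl\"ucker coordinates are parametrized by analytic functions on the connected manifold $M$. The vector $\bar e(y,y')\in\bar E_y\cap\bar E_{y'}$ is nonzero at $(x_0,x_1)$, and hence at generic pairs. So any two planes of $\Theta$ meet, and Theorem \ref{thm:morin} applies.

The family $\Theta$ contains the four spaces $\bar E_{x_i}$, $i\in I$. They span the quotient and have zero common intersection, which excludes (1) and (2). A three-dimensional space meeting each of them in dimension at least two would contain all six pairwise intersections. This excludes (3). Three cases remain.

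In case (4), write $\bar E_{x_i}=w_i\wedge\CC^4$. Then $w_i\wedge w_j=\gamma_{ij}e_{ij}$ for nonzero constants $\gamma_{ij}$, and the $w_i$ form a basis. If $\bar E_y=w\wedge\CC^4$ with $w=\sum_ju_jw_j$, then $\bar E_y\cap\bar E_{x_i}$ is spanned by $w_i\wedge w$. Hence $a_{ij}=\mu_i\gamma_{ij}u_j$ for some functions $\mu_i$ of $y$. It follows that $(a_{01}/a_{02})(a_{32}/a_{31})$ is constant.

In case (5), write $\bar E_{x_i}=w_i\cdot\CC^3$ and $w_iw_j=\gamma_{ij}e_{ij}$, so that $\gamma_{ji}=-\gamma_{ij}$. Any three of the $w_i$ are independent, so we may scale them to have sum zero. If $\bar E_y=w\cdot\CC^3$ with $w=\sum_ju_jw_j$, then $\bar E_y\cap\bar E_{x_i}$ is spanned by $w_iw=\sum_{j\ne i}(u_j-u_i)w_iw_j$. Hence $a_{ij}=\mu_i\gamma_{ij}(u_j-u_i)$. Since $a_{ij}=a_{ji}$, all the $\mu_i$ are equal. It follows that $a_{01},a_{12},a_{02}$ are linearly dependent.

Each of these two conclusions is the vanishing of a determinant that is meromorphic in $\bx$ and in several copies of $y$. So each either holds for generic $\bx$ or fails for generic $\bx$. Permuting the points of $\bx$ shows that the outcome is the same for every choice of indices. Therefore, if neither (A) nor (B) holds, then every set $I$ falls under case (6).

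In case (6), two distinct planes meet in a point of the Veronese surface, and this point lies on the conic of each. So $[a_{ij}:a_{il}:a_{im}]$ stays on a conic, for all distinct $i,j,l,m$. The functions $s=a_{02}/a_{01}$ and $s'=a_{12}/a_{01}$ are nonconstant. Every $a_{0j}/a_{01}$ is then an algebraic function of $s$, and every $a_{1j}/a_{01}$ is an algebraic function of $s'$.

Two distinct points of the Veronese surface lie on exactly one of its conics. So for $I=\{0,1,j,l\}$, the space $\bar E_y$ is determined by its intersections with $\bar E_{x_0}$ and $\bar E_{x_1}$. Thus $a_{jl}/a_{01}$ is also locally a function of $(s,s')$. By \eqref{eq:cut}, the map $y\mapsto E_y$ has rank at most two. This contradicts Step 2, since $k\ge4$, and proves the claim.

\medskip
\emph{Step 4: $\g$ is a space of bilinear forms.}
Work in a small neighborhood $U$ of a generic point $y_0$ of the given open set.

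Suppose (A) holds. The positive functions $b_{ij}=a_{ij}/a_{ij}(y_0)$ satisfy $b_{ij}b_{lm}=b_{il}b_{jm}$. So $u_i=(b_{ij}b_{il}/b_{jl})^{1/2}$ does not depend on $j$ and $l$, and $b_{ij}=u_iu_j$. Let $w_0,\dots,w_k$ be the standard basis of $W=\R^{k+1}$. Identify $\g^*$ with $\Lambda^2W$ by $a_{ij}(y_0)e_{ij}=w_i\wedge w_j$. With $u=\sum_iu_iw_i$, equation \eqref{eq:cut} becomes $E_y=u(y)\wedge W$.

Suppose (B) holds. Any two of the three functions in (B) share an index, so they are independent. Each relation therefore has three nonzero coefficients. Put $u_0=0$ and $u_1=a_{01}$. For $j\ge2$, let $u_j$ be the multiple of $a_{0j}$ for which $a_{1j}$ is proportional to $u_1-u_j$. For distinct $j,l\ge2$,
\[
a_{jl}\in\operatorname{span}(u_j,u_l)\cap\operatorname{span}(u_1-u_j,\,u_1-u_l)=\R(u_j-u_l).
\]
Thus $a_{ij}=\gamma_{ij}(u_i-u_j)$ for all $i\neq j$, with nonzero real constants $\gamma_{ij}$. Let $w_0,\dots,w_k$ span $W=\R^k$ and have sum zero. Identify $\g^*$ with $S^2W$ by $\gamma_{ij}e_{ij}=w_iw_j$, and put $u=\sum_iu_iw_i$. Since
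\[
\sum_{i<j}(t_i-t_j)(u_i-u_j)\,w_iw_j=-\Big(\sum_it_iw_i\Big)u,
\]
equation \eqref{eq:cut} becomes $E_y=u(y)\cdot W$.

Put $\epsilon=-1$ in the first case and $\epsilon=1$ in the second. By duality, we have identified
\begin{equation}\label{eq:forms}
\g=\{\bS:\bS\tp=\epsilon\bS\},\qquad\g_y=\{\bS:\bS u(y)=0\}\quad(y\in U)
\end{equation}
as vector spaces. By Step 2, the map $[u]:U\to\PP(W)$ has rank at least $k-1$ along the orbits.

If $[u(y)]\ne[u(y')]$, then $E_y\cap E_{y'}$ is spanned by $u(y)\wedge u(y')$ or by $u(y)u(y')$, respectively. As $y'$ ranges over the local orbit of $y$, the vectors $e(y,y')$ span $E_y$. Therefore
\begin{equation}\label{eq:span}
\text{the values of }u\text{ on each local orbit span }W.
\end{equation}

\medskip
\emph{Step 5: the Lie bracket.}
Let $\phi_t$ be the flow of $\bS\in\g$. It acts linearly on $\g$ by push-forward, and hence on $\g^*$, where it carries $E_y$ to $E_{\phi_ty}$. In particular, it permutes the lines $E_y\cap E_{y'}$.

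Suppose $\epsilon=-1$. The vector $u(y)$ and its first derivatives span at least a hyperplane of $W$. By \eqref{eq:span}, together with a generic $u(y')$ they span $W$. So $(y,y')\mapsto[u(y)\wedge u(y')]$ is generically a submersion to the Grassmannian of lines in $\PP(W)$. The action of $\phi_t$ therefore preserves this Grassmannian in $\PP(\Lambda^2W)$.

Suppose $\epsilon=1$. Then $[u]$ is a submersion to $\PP(W)$, and $[u(y)^2]$ is the limit of $E_y\cap E_{y'}$ as $y'\to y$. So the action of $\phi_t$ preserves the Veronese variety in $\PP(S^2W)$.

The identity component of the automorphism group of either complex variety is the projective linear group of $W\otimes\CC$ \citep{chow}. A linear map that fixes the variety pointwise is a scalar. Hence $\phi_t$ acts on $\g^*$ as $\exp(t\pi(\bS))$ does, for a unique endomorphism $\pi(\bS)$ of $W\otimes\CC$. By uniqueness, $\pi(\bS)$ is real and depends linearly on $\bS$. Thus
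\[
[u(\phi_ty)]=[\exp(t\pi(\bS))\,u(y)],\qquad [\bS,\bS']=\pi(\bS)\tp\bS'+\bS'\pi(\bS),
\]
where the second bracket is that of vector fields. Since $[\bS,\bS]=0$, Lemma \ref{lem:linear} gives
\begin{equation}\label{eq:bracket}
\pi(\bS)=\bB\bS,\qquad\bB\tp=-\epsilon\bB,\qquad[\bS,\bS']=\bS'\bB\bS-\bS\bB\bS'.
\end{equation}
Along the local orbit of $y$, the vector $u$ therefore stays in $\R u(y)+\operatorname{im}\bB$. By \eqref{eq:span}, either $\bB$ is invertible, or $\bB$ has corank one and $u(y)\notin\operatorname{im}\bB$.

\medskip
\emph{Step 6: the four types.}
The linear vector fields $z\mapsto\bB\bS z$ have the bracket \eqref{eq:bracket}. When $\bB$ has corank one, choose coordinates in which $\bB=\operatorname{diag}(\bB_1,0)$, and rescale $u$ so that its last coordinate is $1$.

\emph{Type 1: $\epsilon=-1$ and $\bB$ is invertible.} The matrices $\bB\bS$ form the orthogonal algebra of the symmetric form $\bB^{-1}$. After shrinking $U$, the function $u\tp\bB^{-1}u$ vanishes either everywhere or nowhere. Rescale $u$ and, if necessary, change the sign of the form. Then $u$ takes values in a quadric $Z$ of type 1.

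\emph{Type 2: $\epsilon=-1$ and $\bB$ has corank one.} Let $Z$ be the hyperplane on which the last coordinate is $1$. On $Z$, the fields have the form $v\mapsto\bB_1\bS_1v+\bB_1b$, with $\bS_1$ skew-symmetric and $b$ arbitrary. These are the infinitesimal motions of type 2. If $z\in Z$ and $\bB\bS z=0$, then only the last coordinate of $\bS z$ can be nonzero. Since $z\tp\bS z=0$, it follows that $\bS z=0$.

\emph{Type 3: $\epsilon=1$ and $\bB$ is invertible.} The matrices $\bB\bS$ form the symplectic algebra of $\bB^{-1}$, acting on $Z=W\setminus\{0\}$.

\emph{Type 4: $\epsilon=1$ and $\bB$ has corank one.} Add a coordinate $t$ to $W$, and extend each $\bS$ by zeros. Replace $\bB$ by the invertible skew-symmetric matrix $\hat\bB=\operatorname{diag}(\bB_1,\mathbf J)$, where $\mathbf J$ has order two. The fields $z\mapsto\hat\bB\bS z$ still have the bracket \eqref{eq:bracket}. They are tangent to $Z=\{(v,1,t)\}$ and preserve the form $\hat\bB^{-1}$. In suitable linear coordinates, this form restricts to the function $\psi$ of type 4.

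In each case $\g$ acts on a $k$-dimensional space $Z$. By \eqref{eq:forms}, the isotropy algebra of the point $u(y)$, or $(u(y),0)$ in type 4, is exactly $\g_y$. A locally homogeneous space is determined near a point by its isotropy algebra. So we may match the points of a transversal in $U$ with these points of $Z$, and extend by the flows. This gives coordinates $(z,\theta)$ in which $\g$ acts on $z$ alone.

It remains to identify $\kappa$. Generic orbits in $Z\times Z$ are hypersurfaces, and $\psi$ is a nonconstant invariant. Hence, for fixed $(\theta,\theta')$, the differentials of $\kappa$ and $\psi$ are everywhere linearly dependent. This identity persists on a complex neighborhood of a diagonal point $(z_0,z_0,\theta_0,\theta_0)$.

In types 3 and 4, we have $d\psi\ne0$ at $(z_0,z_0)$, so $\kappa=\chi(\psi,\theta,\theta')$ nearby. In types 1 and 2, choose a nonzero complex null vector $v$. In type 1, take it orthogonal and not parallel to $z_0$. Along the path $s\mapsto(z_0,z_0+sv)$, the function $\psi$ is constant, and $d\psi\ne0$ for $s\ne0$. Near a point of the path with small $s\ne0$, we thus have $\kappa=\chi(\psi,\theta,\theta')$, with $\chi$ holomorphic near $(\psi(z_0,z_0),\theta_0,\theta_0)$. This identity continues along the path to $s=0$. Finally, $\chi$ is real on real arguments because $\kappa$ and $\psi$ are.
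\end{proof}

In the case $k=d$, the theorem can be expressed directly in terms of edge probabilities.

\begin{corollary}\label{cor:equiv}
Let $d\ge4$, and let $\kappa$ be analytic and nondegenerate. The following are equivalent.
\begin{enumerate}
\item[(i)] $\dim\g=d(d+1)/2$.
\item[(ii)] The entries of $\bP_{d+2}$ are functionally dependent, that is, its differential is nowhere surjective.
\item[(iii)] In some chart $\kappa=f\circ\psi$, where $f$ is analytic and $\psi$ is of one of the four types with $k=d$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $d(d+2)-\binom{d+2}{2}=\binom{d+1}{2}-1$. So (ii) says that $\nu_{d+2}=\nu_{d+1}=\binom{d+1}{2}$. By \eqref{eq:stab} and the inequality $\nu_{d+2}\ge\dim\g$, this is equivalent to (i). If (i) holds, then Theorem \ref{thm:main}(a) forces $k=d$, and part (b) gives (iii). Conversely, (iii) provides $\binom{d+1}{2}$ independent infinitesimal symmetries in the chart, and they extend to $M$ by Lemma \ref{lem:extend}(b).
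\end{proof}

The classical problem allows two-point functions that are not symmetric, or that are singular on the diagonal. The same list of algebras results.

\begin{corollary}\label{cor:lie}
Let $d\ge4$, and let $\g$ be any Lie algebra of analytic vector fields on $M$ of dimension $d(d+1)/2$. Suppose that $\g$, acting on both arguments, annihilates an analytic function $\lambda$ on a product $U_1\times U_2$ of nonempty connected open sets. Suppose also that, for each $x\in U_1$, the covectors $D\lambda(x,y)$, $y\in U_2$, span $T_x^*M$. Then every nonempty open subset of $M$ contains a chart in which $\g$ is the algebra of one of the four types with $k=d$.
\end{corollary}

\begin{proof}
Define $E_x$ and $k$ as before. The function $\lambda$ shows that, for an open set of tuples $(x,y_1,\dots,y_k)$, one can form a basis of $E_x$ by choosing a vector from each $E_x\cap E_{y_i}$. In charts, Cramer's rule provides analytic maps that generically span $E_x\cap E_y$. The property is then the nonvanishing of one of finitely many analytic determinants. Since $M$ is connected, it holds generically.

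For generic $x_0,\dots,x_k$, generic vectors $e_{ij}=-e_{ji}$ in $E_{x_i}\cap E_{x_j}$ therefore give bases of all the $E_{x_i}$ at once. As in Step 1, they span $\g^*$. So $k=d$ and \eqref{eq:lines} holds.

Now work in one chart, and let $e(x,y)$ be an analytic map that generically spans $E_x\cap E_y$. Orbits of generic pairs are hypersurfaces, so near such a pair they are the level sets of an analytic submersion. Its differential in either argument spans $E_x\cap E_y$. By \eqref{eq:lines}, it is nondegenerate in both arguments, and it can replace $\kappa$ in Step 2. Steps 3 to 6, up to the identification of $\kappa$, use only Step 2 and \eqref{eq:lines}.
\end{proof}

\subsection{Explanation}

For a positive semidefinite kernel, the mixed second derivative of $\kappa$ on the diagonal is an invariant Riemannian metric. The case $k=d$ then follows from the classical theorem on spaces of constant curvature \citep{kobayashi}. The difficulty comes from negative eigenvalues, as it does in \citet{atp}. The isotropy groups need not be compact, and the kernel need not determine a metric of any signature.

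The familiar models all have the form given in Theorem \ref{thm:main}. The Euclidean distance model is of type 2, and the spherical and hyperbolic models are of type 1. The GRDPG on $\R^d$ has $k=d-1$. Writing $x=\theta z$ with $z$ on a quadric gives $x\tp\ipq x'=\theta\theta'\psi(z,z')$, which is of type 1. An inner product with additive vertex effects is of type 2, because
\[
z\tp z'+\alpha+\alpha'=-\tfrac12\|z-z'\|^2+\theta+\theta',\qquad\theta=\alpha+\tfrac12\|z\|^2 .
\]
In general, $\theta$ plays the role of a degree correction. Types 3 and 4 give symmetric kernels $f\circ\psi$ when $f$ is even. They are the only further possibilities under the hypotheses of the theorem.

The restriction $d\ge4$ in Corollary \ref{cor:equiv} cannot be weakened to $d\ge3$. Consider the symmetric nondegenerate kernel
\[
\kappa(x,y)=(x_1-y_1)(x_2-y_2)^3e^{x_3+y_3}\qquad\text{on }\R^3 .
\]
It is preserved by the fields $r(x_1)\partial_1-\frac12r'(x_1)\partial_3$ and $r(x_2)\partial_2-\frac32r'(x_2)\partial_3$, for every polynomial $r$ of degree at most two. So $\dim\g=6$. The lowest Taylor term of $\kappa(x,x+v)-\kappa(x,x)$ is a multiple of $v_1v_2^3$. For a kernel $f\circ\psi$, that term is a multiple of a power of a linear or quadratic form, so $\kappa$ is not on our list. Removing the exponential factor gives a similar example on $\R^2$.

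\subsection{Relation to the Helmholtz--Lie Problem}\label{sec:relation}

\citet{helmholtz} proposed to derive geometry from an invariant function of two points and the free mobility of rigid bodies. \citet{lie} treated the resulting classification of transformation groups in three dimensions; see also \citet{kowalewski} for four. The later topological solutions, such as that of \citet{freudenthal}, impose conditions that make the isotropy groups compact. They therefore exclude indefinite and symplectic geometries.

The local problem was taken up again in Kulakov's theory of physical structures, under the name of phenomenological symmetry. There the equivalence of (i) and (ii) in Corollary \ref{cor:equiv} and the two-dimensional classification are due to Mikhailichenko, and the three-dimensional classification is due to Lev. An account is given by \citet{mikh}. \citet{kyrov} study, in higher dimensions, the geometries that extend a given Euclidean or pseudo-Euclidean one by a single coordinate. The four types themselves are known examples. What we add is the proof that, in the analytic category, there are no others in any dimension $d\ge4$.

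\section{Applications}

In this section $\kappa$ is complete. We use the following observation, which is a dimension count due to \citet{sontag}. If $m\ge2d+1$, then for almost every $\mathbf a\in M^m$,
\begin{equation}\label{eq:anchor}
y\mapsto\big(\kappa(y,a_j)\big)_{j\le m}\quad\text{is an injective immersion of }M.
\end{equation}
Indeed, the triples $(y,y',\mathbf a)$ with $y\ne y'$ and equal images form an analytic set of dimension at most $2d+m(d-1)<md$. Its projection to $M^m$ is null. The same count applies to tangent directions that the map annihilates.

\subsection{Estimating the Latent Positions}

Fix a Riemannian distance on $M$ and a compact set $\Omega$ such that $0\le\kappa\le1$ on $\Omega\times\Omega$. Put $\delta=(n\rho_n)^{-1/2}$, and let $\mathcal N$ be a maximal $\delta$-separated subset of $\Omega$. Define $(\hat X_1,\dots,\hat X_n)$ to be a minimizer of
\[
\sum_{i<j}\big(\mathbf A_{ij}-\rho_n\kappa(x_i,x_j)\big)^2\qquad\text{over }\bx\in\mathcal N^n .
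\]

\begin{theorem}\label{thm:est}
Let $\kappa$ be analytic, nondegenerate and complete. Let $F$ be absolutely continuous and supported in $\Omega$, and suppose that $n\rho_n\to\infty$. There is a constant $C$, depending on $\kappa$, $\Omega$, $F$ and the distance, such that with probability tending to one some $\bQ_n\in G$ satisfies
\[
\frac1n\sum_{i=1}^n\dist(\hat X_i,\bQ_nX_i)^2\le\frac{C}{n\rho_n}.
\]
The $\bQ_n$ can be taken from a fixed family that is uniformly Lipschitz on $\Omega$.
\end{theorem}

The last assertion is the counterpart, for a general kernel, of the boundedness of the aligning matrix in the GRDPG \citep{rubin,atp}.

\begin{proof}
For $\bx\in\Omega^n$, let $\err(\bx)^2$ be the average of $(\kappa(x_i,x_j)-\kappa(X_i,X_j))^2$ over $i<j$. We first construct a family $\mathcal G\subset G$ such that, with probability tending to one,
\begin{equation}\label{eq:stable}
\min_{\bQ\in\mathcal G}\frac1n\sum_i\dist(x_i,\bQ X_i)^2\le C\err(\bx)^2\qquad\text{for all }\bx\in\Omega^n.
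\end{equation}

Let $m=\max(n_0+1,2d+1)$. Choose $\mathbf a$ in the support of $F^m$ that satisfies \eqref{eq:anchor} and both parts of Theorem \ref{thm:gram}, and at which $\bP_m$ has maximal rank. Near $\mathbf a$, the level sets of $\bP_m$ are the local orbits, and $\bP_m$ is an immersion on a transversal. So for $\mathbf b$ and $\mathbf b'$ near $\mathbf a$, there is a small flow $\bQ=\exp(\xi)$ with
\begin{equation}\label{eq:local}
\max_j\dist(b'_j,\bQ b_j)\le C\|\bP_m(\mathbf b')-\bP_m(\mathbf b)\|.
\end{equation}

The level set of $\bP_m$ through $\mathbf a$ meets $\Omega^m$ in a compact set, all of whose points are images of $\mathbf a$ under symmetries. Transport \eqref{eq:local} to a neighborhood of each such point, and take a finite subcover. We obtain a family
\[
\mathcal G=\bigcup_{l\le L}\bQ_l\exp(B_l),
\]
where the $B_l$ are small closed balls in $\g$, and a neighborhood $V$ of $\mathbf a$. For all $\mathbf b\in V$ and $\mathbf b'\in\Omega^m$, some $\bQ\in\mathcal G$ satisfies \eqref{eq:local}. For $\mathbf b'$ outside the cover, this holds because the right side is bounded below.

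The maps in $\mathcal G$ and their inverses carry $\Omega$ into a compact set $\Omega'\supset\Omega$, and they are uniformly Lipschitz on $\Omega'$. By \eqref{eq:anchor}, we may shrink $V$ so that the maps $y\mapsto(\kappa(y,b_j))_j$, $\mathbf b\in V$, are uniformly bi-Lipschitz on $\Omega'$.

With probability tending to one, a fraction at least $c$ of the ordered $m$-tuples $J$ of distinct vertices satisfy $X_J\in V$. Fix $\bx\in\Omega^n$, and put $r_{ij}=\kappa(x_i,x_j)-\kappa(X_i,X_j)$. By averaging, one of these tuples satisfies
\[
\sum_{\substack{j,l\in J\\ j\ne l}}r_{jl}^2+\frac1n\sum_{i\notin J}\sum_{j\in J}r_{ij}^2\le C\err(\bx)^2 .
\]
By \eqref{eq:local}, some $\bQ\in\mathcal G$ has $\dist(x_j,\bQ X_j)\le C\err(\bx)$ for all $j\in J$. For $i\notin J$,
\begin{align*}
\dist(x_i,\bQ X_i)&\le C\dist(\bQ^{-1}x_i,X_i)\le C\max_{j\in J}\big|\kappa(x_i,\bQ X_j)-\kappa(X_i,X_j)\big|\\
&\le C\max_{j\in J}|r_{ij}|+C\err(\bx).
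\end{align*}
Squaring and summing proves \eqref{eq:stable}.

Condition on positions for which \eqref{eq:stable} holds. Rounding them to $\mathcal N$ gives a configuration $\bx^0$ with $\err(\bx^0)\le C_0\delta$. Let $s\ge2C_0$ be a positive integer, and let $\bx\in\mathcal N^n$ satisfy $s\delta\le\err(\bx)<(s+1)\delta$. If $\bx$ fits at least as well as $\bx^0$, then
\[
\sum_{i<j}\big(\mathbf A_{ij}-\rho_n\kappa(X_i,X_j)\big)\big(\kappa(x_i,x_j)-\kappa(x^0_i,x^0_j)\big)\ge\tfrac14\rho_n\tbinom n2s^2\delta^2 .
\]
The summands are independent, centered and bounded by one. Their total variance is at most $C\rho_nn^2s^2\delta^2$. By Bernstein's inequality, the event has probability at most $e^{-cns^2}$.

It remains to count these configurations. In the uniform distance on $\Omega$, the family $\mathcal G$ has a $\delta$-net of size at most $C\delta^{-\dim\g}$. By \eqref{eq:stable}, each configuration satisfies $\sum_i\dist(x_i,\bQ X_i)^2\le nR^2$ for some $\bQ$ in this net, where $R=Cs\delta$. A ball of radius $r\ge\delta$ contains at most $C(r/\delta)^d$ points of $\mathcal N$. So for a given $\bQ$, the number of configurations is at most
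\[
e^n\prod_{i=1}^n\sum_{x\in\mathcal N}\exp\big(-\dist(x,\bQ X_i)^2/R^2\big)\le(Cs^d)^n .
\]
Since $\delta\ge n^{-1/2}$, the sum of $C\delta^{-\dim\g}(Cs^d)^ne^{-cns^2}$ over $s\ge s_0$ tends to zero for a large constant $s_0$. Thus $\err(\hat X)\le s_0\delta$ with probability tending to one, and \eqref{eq:stable} completes the proof.
\end{proof}

\subsection{Two-Graph Hypothesis Testing}

In the two-graph problem, the null hypothesis is that two latent distributions agree up to a symmetry of the kernel \citep{atp,atp2}. For the kernels considered here, this is exactly the hypothesis that the two random graph models coincide.

\begin{corollary}
Let $\kappa$ be analytic, nondegenerate and complete. Let $F_X$ and $F_Y$ be latent distributions, with $F_X$ absolutely continuous, and take $\rho_n=1$. The two random graphs have the same law for every $n$ if and only if $F_Y$ is the image of $F_X$ under some $\bQ\in G$.
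\end{corollary}

\begin{proof}
Sufficiency is clear. Conversely, suppose that the laws agree. The uniqueness theorem for graphons \citep{borgs,janson} gives a coupling of $F_X$ and $F_Y$ whose independent copies $(X_i,Y_i)$ satisfy $\kappa(X_i,X_j)=\kappa(Y_i,Y_j)$ almost surely for $i\ne j$.

Let $m=\max(n_0+1,2d+1)$. By Theorem \ref{thm:gram}(b), almost surely some $\bQ\in G$ has $Y_j=\bQ X_j$ for all $j\le m$. For $i>m$, the points $\bQ^{-1}Y_i$ and $X_i$ then have the same kernel values with $X_1,\dots,X_m$. By \eqref{eq:anchor}, they are equal. Passing to the limit in the empirical distributions proves the claim.
\end{proof}

\section{Conclusion}

For complete nondegenerate analytic kernels, the symmetries of the kernel account for all the ambiguity in almost every Gram matrix on more than $\binom{d+2}{2}$ vertices. Up to these symmetries, positions drawn from a compactly supported density can be estimated with mean squared error $O(1/(n\rho_n))$. In dimension at least four, the largest possible model-based nonidentifiability arises only from a symmetric or skew-symmetric bilinear form. The geometry of the GRDPG, together with its symplectic counterpart, is therefore forced by maximal symmetry.

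Some questions remain open. Our classification is local and uses analyticity. It does not cover symmetry algebras of less than maximal dimension, or kernels that degenerate on their orbits. The estimator of Theorem \ref{thm:est} requires an exhaustive search, and we do not know whether its rate can be attained in polynomial time for every kernel in our class.

\begin{thebibliography}{99}\small

\bibitem[Agterberg et~al.(2020a)]{atp}
J.~Agterberg, M.~Tang, and C.~E. Priebe. On two distinct sources of nonidentifiability in latent position random graph models. arXiv:2003.14250, 2020.

\bibitem[Agterberg et~al.(2020b)]{atp2}
J.~Agterberg, M.~Tang, and C.~E. Priebe. Nonparametric two-sample hypothesis testing for low-rank random graphs of differing sizes. arXiv:2012.09828, 2020.

\bibitem[Asimow and Roth(1978)]{asimow}
L.~Asimow and B.~Roth. The rigidity of graphs. \emph{Transactions of the American Mathematical Society}, 245, 1978.

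\bibitem[Borgs et~al.(2010)]{borgs}
C.~Borgs, J.~Chayes, and L.~Lov\'asz. Moments of two-variable functions and the uniqueness of graph limits. \emph{Geometric and Functional Analysis}, 19, 2010.

\bibitem[Calabi(1953)]{calabi}
E.~Calabi. Isometric imbedding of complex manifolds. \emph{Annals of Mathematics}, 58, 1953.

\bibitem[Chow(1949)]{chow}
W.-L. Chow. On the geometry of algebraic homogeneous spaces. \emph{Annals of Mathematics}, 50, 1949.

\bibitem[Connelly(2005)]{connelly}
R.~Connelly. Generic global rigidity. \emph{Discrete and Computational Geometry}, 33, 2005.

\bibitem[Cruickshank et~al.(2023)]{cruickshank}
J.~Cruickshank, F.~Mohammadi, A.~Nixon, and S.~Tanigawa. Identifiability of points and rigidity of hypergraphs under algebraic constraints. arXiv preprint, 2023.

\bibitem[Freudenthal(1956)]{freudenthal}
H.~Freudenthal. Neuere Fassungen des Riemann--Helmholtz--Lieschen Raumproblems. \emph{Mathematische Zeitschrift}, 63, 1956.

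\bibitem[Helmholtz(1868)]{helmholtz}
H.~Helmholtz. \"Uber die Thatsachen, die der Geometrie zum Grunde liegen. \emph{G\"ottinger Nachrichten}, 1868.

\bibitem[Hoff et~al.(2002)]{hoff}
P.~D. Hoff, A.~E. Raftery, and M.~S. Handcock. Latent space approaches to social network analysis. \emph{Journal of the American Statistical Association}, 97, 2002.

\bibitem[Janson(2013)]{janson}
S.~Janson. \emph{Graphons, Cut Norm and Distance, Couplings and Rearrangements}. New York Journal of Mathematics Monographs 4, 2013.

\bibitem[Kobayashi(1972)]{kobayashi}
S.~Kobayashi. \emph{Transformation Groups in Differential Geometry}. Springer, 1972.

\bibitem[Kowalewski(1898)]{kowalewski}
G.~Kowalewski. \emph{\"Uber eine Kategorie von Transformationsgruppen einer vierdimensionalen Mannigfaltigkeit}. Dissertation, Leipzig, 1898.

\bibitem[Krioukov et~al.(2010)]{krioukov}
D.~Krioukov, F.~Papadopoulos, M.~Kitsak, A.~Vahdat, and M.~Bogu\~n\'a. Hyperbolic geometry of complex networks. \emph{Physical Review E}, 82, 2010.

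\bibitem[Kyrov and Mikhailichenko(2017)]{kyrov}
V.~A. Kyrov and G.~G. Mikhailichenko. An analytic method for the embedding of the Euclidean and pseudo-Euclidean geometries. \emph{Trudy Instituta Matematiki i Mekhaniki UrO RAN}, 23, 2017.

\bibitem[Lie(1893)]{lie}
S.~Lie, with F.~Engel. \emph{Theorie der Transformationsgruppen}, volume III. Teubner, 1893.

\bibitem[Ma et~al.(2020)]{ma}
Z.~Ma, Z.~Ma, and H.~Yuan. Universal latent space model fitting for large networks with edge covariates. \emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem[Mikhailichenko(2016)]{mikh}
G.~G. Mikhailichenko. \emph{The Mathematical Basics and Results of the Theory of Physical Structures}. arXiv preprint, 2016.

\bibitem[Morin(1930)]{morin}
U.~Morin. Sui sistemi di piani a due a due incidenti. \emph{Atti del Reale Istituto Veneto di Scienze, Lettere ed Arti}, 89, 1930.

\bibitem[O'Grady(2013)]{ogrady}
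K.~G. O'Grady. Pairwise incident planes and hyperk\"ahler four-folds. In \emph{A Celebration of Algebraic Geometry}, Clay Mathematics Proceedings 18, 2013.

\bibitem[Olver(2001)]{olver}
P.~J. Olver. Joint invariant signatures. \emph{Foundations of Computational Mathematics}, 1, 2001.

\bibitem[Papamichalis and Ruane(2026)]{papamichalis}
M.~Papamichalis and R.~Ruane. Identifiability of latent space network models on anisotropic Thurston geometries. arXiv:2609.09236, 2026.

\bibitem[Rubin-Delanchy et~al.(2022)]{rubin}
P.~Rubin-Delanchy, J.~Cape, M.~Tang, and C.~E. Priebe. A statistical interpretation of spectral embedding: the generalised random dot product graph. \emph{Journal of the Royal Statistical Society, Series B}, 84, 2022.

\bibitem[Shalizi and Asta(2017)]{shalizi}
C.~R. Shalizi and D.~Asta. Consistency of maximum likelihood for continuous-space network models. arXiv preprint, 2017.

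\bibitem[Singer and Cucuringu(2010)]{singer}
A.~Singer and M.~Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. \emph{SIAM Journal on Matrix Analysis and Applications}, 31, 2010.

\bibitem[Sontag(2002)]{sontag}
E.~D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{Journal of Nonlinear Science}, 12, 2002.

\bibitem[Tanigawa(2015)]{tanigawa}
S.~Tanigawa. Sufficient conditions for the global rigidity of graphs. \emph{Journal of Combinatorial Theory, Series B}, 113, 2015.

\end{thebibliography}
\end{document}
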